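# On the Exact Privacy-Utility Trade-Off Under χ²-Divergence Privacy and the Cost of Other Privacy Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The χ²-divergence has been advocated as a privacy metric because it is stronger than total variation and mutual information. How much utility it costs was left open. We determine this cost under logarithmic loss, for a sanitizer that sees the data but not the private variable. For n independent copies of a nonsingular finite source, the least reconstruction loss at budget η is nΛ + log(1/η) up to an exponentially small error, where Λ has a closed form. This loss is attained by publishing the data among suitably weighted decoys. For an arbitrary source and η ≤ 1/4, the same formula is correct to within log(1+1/η), and narrowing this window is NP-hard. We also find the exact loss per sample under probabilistic information privacy, differential privacy, maximal correlation, and the ordinary and strong forms of three f-divergence metrics. In particular, χ²-divergence privacy can cost strictly more than weak differential privacy.

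**Index Terms.** Inference privacy, privacy-utility trade-off, χ²-divergence, information privacy, differential privacy.

## I. Introduction

Released data often reveal attributes that their owner never meant to share. In inference privacy [2], raw data $X$ are correlated with a private variable $S$, and a sanitizer that observes only $X$ publishes a randomized version $Y$. The designer has to choose a privacy metric, and needs to know both what the metric guarantees and what it costs.

Wang and Tay [1] studied the guarantees. They related $f$-divergence metrics to probabilistic information privacy (IP) and differential privacy (DP). They showed that χ²-divergence is stronger than total variation (TV) and Kullback-Leibler (KL) divergence, and built a learning framework on it. They left the fundamental trade-off under χ²-divergence privacy as an open problem. This paper solves that problem for logarithmic loss and compares the costs of all the metrics in [1].

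### A. Privacy-Utility Trade-Offs

The trade-off between mutual information leakage and logarithmic loss is the privacy funnel [3]. It is a nonconvex problem, and the known analytical bounds are tight only in special cases, such as when $S$ is a function of $X$ [4]. Bruno and Vaccaro [5] proved that it is NP-hard to approximate within an additive error of order $|\mathcal X|^{-2}$. For χ²-type constraints there are spectral bounds with χ²-utility [6], local approximations at small budgets [7], and designs under pointwise Rényi constraints [8].

For memoryless sources, the cost per sample under KL privacy follows from privacy amplification [9]. The closest work to ours is the Rényi resolvability theory of Yu and Tan [10] and Yu [11]. They find the smallest rate of a code whose channel output approximates a target in Rényi divergence. Our first-order quantities $\Lambda$, $\Gamma_2$ and $\Gamma_\infty$ have counterparts there. Those results identify rates, whereas our main result identifies the unnormalized optimum over all sanitizers up to a vanishing error. Hiding data among dummies is also an old idea [12]. What is new here is the weighting of the dummies and the proof of optimality.

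### B. Contributions

- We give closed-form bounds on the trade-off under χ²-divergence privacy for every discrete source (Theorem 1). For nonsingular memoryless sources they agree up to an exponentially small error (Corollary 1).
- We show that for singular sources the remaining gap cannot be narrowed in polynomial time unless P = NP (Theorem 2).
- We find the exact loss per sample under every privacy notion in [1], for any utility variable that is a function of the data (Theorem 3).

Section II treats χ²-divergence privacy, Section III treats the other metrics, and Section IV concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. The variable $S$ takes finitely many values and $X,Y$ take countably many. Symbols of zero probability are discarded. A sanitizer is a channel $p_{Y|X}$, so that $S-X-Y$ is a Markov chain. As in [1], the relative disparity is $d(s,y)=p(s|y)/p(s)$, and likewise $d(s,x)=p(s|x)/p(s)$. We write $D$ for KL divergence, $\mathrm{TV}(p,q)=\sum|p-q|$, $\chi^2(p\|q)=\sum p^2/q-1$ and $\chi^2(S;Y)=\chi^2(p_{S,Y}\|p_Sp_Y)$.

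## II. The Trade-Off Under χ²-Divergence Privacy

### A. Definition of the Trade-Off

The smallest cross-entropy loss with which $X$ can be reconstructed from $Y$ is $H(X|Y)$.

**Definition 1.** For $\eta>0$, the optimal loss under χ²-divergence privacy is
$$L(\eta)=\inf\{H(X|Y):\ S-X-Y,\ \chi^2(S;Y)\le\eta\}.$$

Our answer involves three quantities:
$$g(x)=\mathbb E[d(S,X)\mid X=x]=1+\chi^2(p_{S|X=x}\|p_S),\qquad \Lambda=\Lambda(S;X)=\mathbb E\log g(X),$$
$$\beta=\sqrt{\mathbb E\,b(X)^2},\quad\text{where } b(x)=\frac{\mathbb E[\sqrt{d(S,X)}\mid X=x]}{\sqrt{g(x)}}.$$

By Jensen's inequality $\beta\le1$, with equality if and only if $d(S,X)$ is almost surely a function of $X$. In that case we call the source *singular*, following the terminology for channels [13]. A source with full support is singular only if $S$ and $X$ are independent. For $n$ independent copies of a source, $\Lambda$ becomes $n\Lambda$ and $\beta$ becomes $\beta^n$.

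### B. The Decoy Sanitizer

**Definition 2.** Fix $t>0$. Independently of $(S,X)$, draw independent Poisson counts $N_x$ with means $p(x)g(x)/t$. The *decoy sanitizer* publishes $Y=N+e_X$, where $e_x$ is the unit vector at $x$.

Thus $Y$ is an unordered list containing the true value. A value that reveals more about $S$ is used as a decoy more often.

**Lemma 1.** Let $a_x=t/g(x)$ and $\bar a=\mathbb E a_X$. The decoy sanitizer satisfies
$$H(X|Y)\le\mathbb E\log\Big(1+\frac{g(X)}t\Big),\qquad \chi^2(S;Y)\le t-\frac{\bar a}{(1+t)(1+2t)}.$$

*Proof:* Let $W(y)=\sum_xa_xy_x$, so that $\mathbb EW(N)=1$. Since $N_x$ has mean $p(x)/a_x$,
$$p(x,y)=p(x)\,\mathbb P(N=y-e_x)=a_xy_x\,\mathbb P(N=y).\tag{1}$$
Hence $p(x|y)=a_xy_x/W(y)$. It follows that $p(X|Y)\ge a_X/(W(N)+a_X)$, and Jensen's inequality in $N$ gives the first bound.

For the second bound, put
$$G(x,x')=\sum_sp(s)d(s,x)d(s,x'),\qquad \phi(a)=\mathbb E\frac1{W(N)+a}.$$
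Note that $G(x,x)=g(x)$. Applying the Poisson identity $\mathbb E[N_xF(N)]=\mathbb E[N_x]\,\mathbb EF(N+e_x)$ twice, we obtain
$$\begin{aligned}1+\chi^2(S;Y)&=\mathbb E\Big[\frac{\mathbf 1\{N\ne0\}}{W(N)}\sum_{x,x'}a_xa_{x'}N_xN_{x'}G(x,x')\Big]\\&=t\,\mathbb E\phi(a_X)+\sum_{x,x'}p(x)p(x')G(x,x')\,\phi(a_x+a_{x'}).\end{aligned}$$
The weights $p(x)p(x')G(x,x')$ form a distribution with both marginals equal to $p_X$. Since $\phi$ is convex, the last sum is at most $\mathbb E\phi(2a_X)$. By (1), $\mathbb E\phi(a_X)=\mathbb P(N\neq0)\le1$. Therefore
$$\chi^2(S;Y)\le t-\mathbb E[\phi(a_X)-\phi(2a_X)].$$
Finally, $a_x\le t$, and for $a\le t$ Jensen's inequality gives
$$\phi(a)-\phi(2a)=\mathbb E\frac a{(W(N)+a)(W(N)+2a)}\ge\frac a{(1+t)(1+2t)}.\qquad\blacksquare$$

### C. The Optimal Loss

We now present the main result.

**Theorem 1.** For every source and every $\eta>0$,
$$\Lambda-\log\min\big\{1+\eta,\ (\sqrt\eta+2\beta)^2\big\}\ \le\ L(\eta)\ \le\ \Lambda+\log\frac1\eta+\mathbb E\log\Big(1+\frac\eta{g(X)}\Big).\tag{2}$$
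If $\eta\le1/4$, the last term can be omitted. Both upper bounds are achieved by decoy sanitizers.

*Proof:* Lemma 1 with $t=\eta$ gives the upper bound in (2). If $\eta\le1/4$, take instead $t=\eta/(1-\eta\,\mathbb E[1/g(X)])$. Then $t\le1/3$ and $t=\eta(1+\bar a)$. By Lemma 1,
$$\chi^2(S;Y)\le\eta+\bar a\Big(\eta-\frac9{20}\Big)\le\eta,\qquad H(X|Y)\le\Lambda+\log\frac{1+\bar a}t=\Lambda+\log\frac1\eta.$$

For the lower bound, take any feasible $Y$ and put $J=p(X|Y)g(X)$. Then
$$H(X|Y)=\Lambda-\mathbb E\log J\ge\Lambda-\log\mathbb EJ,\tag{3}$$
so it suffices to bound $\mathbb EJ$. By the Markov property,
$$d(s,y)=\sum_xz_x,\qquad z_x=p(x|y)\,d(s,x)\ge0.$$
Under the product law $p(s)p(y)$, the mean of $\sum_xz_x^2$ is $\mathbb EJ$, and the mean of $\sum_xz_x^{3/2}$ is $\mathbb E[b(X)\sqrt J]$.

First, $d(s,y)^2\ge\sum_xz_x^2$ gives $\mathbb EJ\le1+\eta$.

Second, the function $z\mapsto(z-1)_+^2$ is convex and vanishes at zero, so it is superadditive. It is also at least $z^2-2z^{3/2}$. Hence
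$$(d(s,y)-1)^2\ge\sum_x(z_x-1)_+^2\ge\sum_x\big(z_x^2-2z_x^{3/2}\big).$$
Averaging and applying the Cauchy-Schwarz inequality gives $\eta\ge\mathbb EJ-2\beta\sqrt{\mathbb EJ}$. Thus $\sqrt{\mathbb EJ}\le\sqrt\eta+2\beta$. Substituting both bounds into (3) completes the proof. $\blacksquare$

**Corollary 1.** Let $L_n$ be the optimal loss for $n$ independent copies of a nonsingular source. For every $n$ and every $\eta\le1/4$,
$$0\le n\Lambda+\log\frac1\eta-L_n(\eta)\le\frac{4\beta^n}{\sqrt\eta}.\tag{4}$$
More generally, if $n^{-1}\log\eta_n\to r\in(2\log\beta,\Lambda)$, then for some $c>0$,
$$L_n(\eta_n)=n\Lambda+\log\frac1{\eta_n}+O(e^{-cn}).$$

*Proof:* Theorem 1 gives (4) and the lower bound in the second claim. For $0<\theta\le1$ we have $\log(1+z)\le z^\theta/\theta$. The last term in (2) is therefore at most $\theta^{-1}\eta_n^\theta(\mathbb Eg(X)^{-\theta})^n$. This is exponentially small for small $\theta$, because $\theta^{-1}\log\mathbb Eg(X)^{-\theta}\to-\Lambda$ as $\theta\to0$. $\blacksquare$

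There is no term of order $\sqrt n$ or $\log n$, and halving the budget asymptotically costs exactly one bit. For example, let $X$ be a uniform bit and let $S$ differ from it with probability $0.11$. Then $\beta\approx0.977$. At $n=500$ and $\eta=0.01$, (4) determines the optimum over all sanitizers on $2^{500}$ inputs to within $4\times10^{-4}$ nats.

The weighting is essential. Drawing $k-1$ decoys from the prior gives $\chi^2(S;Y)=(\mathbb Eg(X)-1)/k$, so the list must grow at rate $\log\mathbb Eg(X)$ per sample. This exceeds $\Lambda$ unless $g$ is constant.

The decoy sanitizer can also be applied to the output of another sanitizer. This handles other utility variables.

**Corollary 2.** Let $U$ be any finite random variable, and consider sanitizers with $(S,U)-X-Y$. Put $\Lambda_U=\inf_V[H(U|V)+\Lambda(S;V)]$, where $V$ ranges over all sanitizer outputs without a privacy constraint. Then
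$$\Lambda_U-\log(1+\eta)\le\inf_{\chi^2(S;Y)\le\eta}H(U|Y)\le\Lambda_U+\log(1+1/\eta).$$

*Proof:* For the lower bound, take $V=Y$ and note that $\Lambda(S;Y)\le\log(1+\eta)$ by Jensen's inequality. For the upper bound, apply Lemma 1 to $(S,V)$ with $t=\eta$. Then use $g\ge1$ and $H(U|Y)\le H(U|V)+H(V|Y)$. $\blacksquare$

### D. Singular Sources

For $\eta\le1/4$, Theorem 1 places $L(\eta)$ in the interval $[\Lambda-\log(1+\eta),\ \Lambda-\log\eta]$. Small $\beta$ forces it to the right end. Among singular sources both ends are approached, and it is hard to tell them apart.

**Theorem 2.** Fix $\eta>0$ and $0<\gamma<\frac12\log(1+1/\eta)$. Given a finite singular source with rational probabilities, it is NP-hard to distinguish
$$L(\eta)\le\Lambda-\log(1+\eta)+\gamma\qquad\text{from}\qquad L(\eta)\ge\Lambda-\log\eta-\gamma.$$

*Proof:* See Appendix A. $\blacksquare$

Hence, unless P = NP, for $\eta\le1/4$ no polynomial-time bounds on $L(\eta)$ have a smaller worst-case gap than the closed-form ones in Theorem 1.

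## III. From χ²-Divergence to Other Privacy Metrics

We first recall the privacy notions in [1].

**Definition 3.** The private variable $S$ given $Y$ satisfies

- *$(\epsilon,\delta)$-IP* if $|\log d(S,Y)|\le\epsilon$ with probability at least $1-\delta$;
- *strong $(\epsilon,\delta)$-IP* if $\max_s|\log d(s,Y)|\le\epsilon$ with probability at least $1-\delta$, and *$\epsilon$-IP* if this holds with $\delta=0$;
- *$\eta$ $f$-divergence privacy* if $D_f(p_{S,Y}\|p_Sp_Y)\le\eta$;
- *strong $\eta$ $f$-divergence privacy* if $D_f(p_Y\|p_{Y|S=s})\le\eta$ for every $s$;
- *$(\epsilon,\delta)$-DP* if $\mathbb P(Y\in A|S=s)\le e^\epsilon\,\mathbb P(Y\in A|S=s')+\delta$ for all $A,s,s'$, and *$\epsilon$-DP* if this holds with $\delta=0$.

As in [1], any two values of the private variable are neighbors. We also consider a bound on the maximal correlation $\rho_m(S,Y)$.

In this section $X$ is finite and the utility variable $U$ is a function of $X$. The sanitizer observes $n$ independent samples $X^n$, the private variable is $S^n$, and the loss is $H(U^n|Y)$.

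Let $\mathcal Q$ be the set of distributions $q\ll p_{S,X}$ with $q_X=p_X$. These are the alternative sources that the sanitizer cannot distinguish from the true one. Put
$$\Delta_1(q)=D(q_S\|p_S),\qquad\Delta_2(q)=\sum_sq(s)D(q_{X|S=s}\|p_{X|S=s}),$$
and define
$$\begin{aligned}\Gamma_1&=I(S;U),&\Gamma_2&=\max_{q\in\mathcal Q}\,[I_q(S;U)-\Delta_1(q)-2\Delta_2(q)],\\ \Gamma_*&=\max_{q\in\mathcal Q:\,\Delta_2(q)=0}I_q(S;U),\quad&\Gamma_\infty&=\max_{q\in\mathcal Q}\,[I_q(S;U)-\Delta_2(q)].\end{aligned}$$
Both $\Gamma_2$ and $\Gamma_*$ lie between $\Gamma_1$ and $\Gamma_\infty$, and $\Gamma_\infty\le H(U)$.

**Theorem 3.** Fix $\epsilon,\eta>0$ and $0<\delta<1$, with $\eta<2$ for TV. Under each constraint below, $n^{-1}\inf H(U^n|Y)$ converges to the stated value.

| Privacy constraint | Loss per sample |
|---|---|
| Maximal correlation at most $\eta$ | $0$ |
| $\eta$ TV privacy | $(1-\eta/2)\,\Gamma_1$ |
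| $(\epsilon,\delta)$-IP | $(1-\delta)\,\Gamma_1$ |
| $\eta$ KL privacy | $\Gamma_1$ |
| Strong $\eta$ TV privacy | $(1-\eta/2)\,\Gamma_*$ |
| Strong $\eta$ KL privacy | $e^{-\eta}\,\Gamma_*$ |
| Strong $\eta$ χ² privacy | $\Gamma_*/(1+\eta)$ |
| $(\epsilon,\delta)$-DP | $(1-\delta)\,\Gamma_*$ |
| $\eta$ χ² privacy | $\Gamma_2$ |
| Strong $(\epsilon,\delta)$-IP | $(1-\delta)\,\Gamma_\infty$ |
| $\epsilon$-IP or $\epsilon$-DP | $\Gamma_\infty$ |

*Proof:* The converse is in Appendix B and achievability is in Appendix C. $\blacksquare$

The KL row is classical and is included for comparison. The first row is in the spirit of maximal correlation secrecy [14].

If $S$ is a function of $X$, then $\mathcal Q=\{p_{S,X}\}$ and the four quantities coincide. Their differences therefore come entirely from the sanitizer's ignorance of $S$. If $U=X$, maximizing over $q_{S|X=x}$ for each $x$ gives $\Gamma_2=\Lambda$ and $\Gamma_\infty=\mathbb E\log\max_sd(s,X)$.

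The following examples take $U=X$ to be a uniform bit. Values are in bits.

| Private variable | $\Gamma_1$ | $\Gamma_*$ | $\Gamma_2$ | $\Gamma_\infty$ |
|---|---|---|---|---|
| $X$ flipped with probability $0.11$ | 0.500 | 0.500 | 0.686 | 0.832 |
| $X$ erased with probability $0.5$ | 0.500 | 1 | 0.585 | 1 |

In the first example, χ²-divergence privacy with any fixed budget costs more per sample than $(\epsilon,\delta)$-DP with arbitrarily small fixed parameters. It also costs more than *strong* χ²-divergence privacy. In the second example, both comparisons are reversed when $\delta$ and $\eta$ are small.

## IV. Conclusion

We have determined the optimal reconstruction loss under χ²-divergence privacy up to an exponentially small error for nonsingular memoryless sources. For arbitrary sources and $\eta\le1/4$, our bounds have the smallest worst-case gap achievable in polynomial time unless P = NP. We have also found the loss per sample under each privacy notion in [1].

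All results concern logarithmic loss and a known source. Two questions remain open here. One is the constant term for singular memoryless sources. The other is a single-letter form of Corollary 2 when $U$ is not a function of $X$.

## Appendix A: Proof of Theorem 2

We combine Feige's partition system [15] with the coloring game of [16], and use two published results.

- There is $c>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $c$ of the edges monochromatic [17].
- If a two-prover game with bounded answer sets has value at most $1-c'$, its $r$-fold parallel repetition has value at most $e^{-c''r}$. Here $c''>0$ depends only on $c'$ and the answer sets [18].

Given a graph, draw a uniform $r$-tuple $v$ of edges, and form $w$ by choosing a uniform endpoint of each. Let $K$ be the number of tuples $v$. We may assume that $K$ exceeds any fixed constant. Given $w$, the tuple $v$ is uniform on the set $\mathcal N(w)$ of compatible tuples.

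The first prover receives $v$ and answers with one of the $6^r$ labels $\ell$ that properly color each edge. The second receives $w$ and answers with $\sigma\in\Sigma=\{1,2,3\}^r$. They win if the restriction $\ell|_w$ equals $\sigma$. Fix a small $\tau>0$. Choose a constant $r$ so that, for graphs of the second kind, the game has value at most $\xi=\tau^5/32$.

Let $S=(w,\omega)$, where $\omega$ is a uniformly random map from $\Sigma$ to $\mathcal N(w)$. To generate $X=(v,\ell)$, draw $\sigma$ uniformly, set $v=\omega(\sigma)$, and draw $\ell$ uniformly subject to $\ell|_w=\sigma$. This source has polynomial size, $X$ is uniform, and
$$d\big((w,\omega),(v,\ell)\big)=K\,\mathbf 1\{v\in\mathcal N(w),\ \omega(\ell|_w)=v\}.$$
It is singular, with $\Lambda=\log K$.

*Colorable graphs.* Take a proper coloring and permute its colors at random, independently in each of the $r$ coordinates. This gives labels $\ell_v$, each of which is uniform. Independently, choose a uniform set of $k=\lceil K/(1+\eta)\rceil$ tuples. Let $Y$ consist of these labels and this set. Given $Y$, let $X=(v,\ell_v)$ with $v$ uniform in the set. Then $X$ is uniform, so Bayes' rule defines a sanitizer.

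For each $s$, exactly one of the $K$ pairs $(v,\ell_v)$ has nonzero disparity. Hence $d(s,y)\in\{0,K/k\}$ and $1+\chi^2(S;Y)=K/k\le1+\eta$. The loss is $\log k\le\Lambda-\log(1+\eta)+\gamma$.

*Graphs far from colorable.* Fix an output $y$ with posterior $\pi$, and define
$$F_{vw}(\sigma)=K\sum_{\ell:\,\ell|_w=\sigma}\pi(v,\ell),\qquad\rho_v=K\sum_\ell\pi(v,\ell).$$
With $\mathbb E_v$ denoting the average over $\mathcal N(w)$, put
$$\bar\rho_w=\mathbb E_v\rho_v,\qquad A_w=\mathbb E_v\|F_{vw}\|_2^2,\qquad B_w=\|\mathbb E_vF_{vw}\|_2^2.$$
Given $w$, the disparity $d((w,\omega),y)=\sum_\sigma F_{\omega(\sigma)w}(\sigma)$ is a sum of independent terms. Therefore
$$\chi^2(p_{S|Y=y}\|p_S)=\mathbb E_w\big[(\bar\rho_w-1)^2+A_w-B_w\big].\tag{5}$$

Let $T=4/\tau^2$ and $C_w=\|\mathbb E_v[F_{vw}\mathbf 1\{\rho_v\le T\}]\|_2^2$. Suppose the first prover samples a label from $\pi(\cdot|v)$. Suppose the second samples $v'\in\mathcal N(w)$ and a label from $\pi(\cdot|v')$, and restricts it to $w$. (Where $\pi$ gives a tuple no mass, any label may be used.) They win with probability at least $\mathbb E_wC_w/T^2$. Hence $2\,\mathbb E_wC_w\le2T^2\xi=\tau$.

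The bracket in (5) is at least $(1-\tau)A_w-2C_w$, as two cases show.

- If $\bar\rho_w\ge2/\tau$, then $(\bar\rho_w-1)^2\ge(1-\tau)\bar\rho_w^2\ge(1-\tau)B_w$. Since $A_w\ge B_w$, the claim follows.
- Otherwise, at most a fraction $\tau/2$ of $\mathcal N(w)$ has $\rho_v>T$. The Cauchy-Schwarz inequality then gives $B_w\le2C_w+\tau A_w$.

Also $\mathbb E_wA_w\ge K\sum_x\pi(x)^2$. Averaging (5) over $y$ and using Jensen's inequality, every feasible sanitizer satisfies
$$\eta\ge(1-\tau)Ke^{-H(X|Y)}-\tau.$$
For small $\tau$, this gives $H(X|Y)\ge\Lambda-\log\eta-\gamma$. $\blacksquare$

## Appendix B: Proof of the Converse in Theorem 3

*Rows with $\Gamma_1$ or $\Gamma_*$.* Let $E=\{d(S^n,Y)>n\}$. We always have
$$p(U^n|Y)\le\frac{p(S^n|Y)}{p(S^n|U^n,Y)}.$$
By Markov's inequality, $p(S^n|U^n,Y)\ge p(S^n|U^n)/n$ with probability at least $1-1/n$. Outside $E$, these bounds give
$$-\log p(U^n|Y)\ge\log\frac{p(S^n|U^n)}{p(S^n)}-2\log n.$$
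The left side is always nonnegative, so the law of large numbers yields, uniformly over sanitizers,
$$H(U^n|Y)\ge\mathbb P(E^c)\,nI(S;U)-o(n).\tag{6}$$

Under $p_{S^n}p_Y$, the event $E$ has probability at most $1/n$. Average the strong and DP constraints over the private variable, and apply data processing to the indicator of $E$. Up to $o(1)$, we find that $\mathbb P(E^c)$ is at least

- $1-\eta/2$ under TV or strong TV privacy;
- $1-\delta$ under $(\epsilon,\delta)$-IP;
- $1-\delta$ under $(\epsilon,\delta)$-DP, since $\mathbb P(E)\le\delta+e^\epsilon/n$;
- $1$ under KL privacy, since $\eta\ge\mathbb P(E)\log n-\log2$;
- $e^{-\eta}$ under strong KL privacy, since $\eta\ge-(1-1/n)\log\mathbb P(E^c)-o(1)$;
- $1/(1+\eta)$ under strong χ² privacy, since $1+\eta\ge(1-1/n)^2/\mathbb P(E^c)$.

With (6), this proves the rows with $\Gamma_1$.

Now replace the source by a maximizer $q$ for $\Gamma_*$. This changes neither the law of $(U^n,Y)$ nor the channel from $S^n$ to $Y$ on the new support. The strong and DP constraints therefore still hold. The same argument under $q$ proves the rows with $\Gamma_*$.

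*Rows with $\Gamma_2$ or $\Gamma_\infty$.* Let $(\alpha,\kappa)$ be $(2,2)$ or $(\infty,1)$, and let $q$ attain $\Gamma_\alpha$. Given $X^n$, draw $\tilde S_i\sim q(\cdot|X_i)$ independently of each other and of $Y$. The variables
$$Z_i=\log\frac{q(\tilde S_i|U_i)}{p(\tilde S_i)}-\kappa\log\frac{q(\tilde S_i|X_i)}{p(\tilde S_i|X_i)}$$
are i.i.d. and bounded, with mean $I_q(S;U)+\Delta_1-\kappa(\Delta_1+\Delta_2)=\Gamma_\alpha$.

Fix $y$, and let $P$ and $\tilde P$ be the laws of $S^n$ and $\tilde S^n$ given $Y=y$. Put
$$D_2(y)=\log\big(1+\chi^2(P\|p_{S^n})\big),\qquad D_\infty(y)=\log\max_sd(s,y).$$
We have three inequalities:
$$\begin{aligned}D_\alpha(y)&\ge D(\tilde P\|p_{S^n})-\kappa D(\tilde P\|P),\\ D(\tilde P\|P)&\le\mathbb E\Big[\sum_i\log\frac{q(\tilde S_i|X_i)}{p(\tilde S_i|X_i)}\,\Big|\,Y=y\Big],\\ H(U^n|Y=y)+D(\tilde P\|p_{S^n})&\ge\mathbb E\Big[\sum_i\log\frac{q(\tilde S_i|U_i)}{p(\tilde S_i)}\,\Big|\,Y=y\Big].\end{aligned}$$
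The first is the variational bound for Rényi divergence [19]. It is Jensen's inequality for $\alpha=2$ and is immediate for $\alpha=\infty$. The second is convexity of $D$. For the third, use $H(U^n|Y=y)\ge I(\tilde S^n;U^n|Y=y)$, and then compare the law of $\tilde S^n$ given $(U^n,y)$ with $\prod_iq(\cdot|U_i)$ using $D\ge0$.

Combining them gives
$$H(U^n|Y=y)+D_\alpha(y)\ge\mathbb E\Big[\sum_iZ_i\,\Big|\,Y=y\Big].\tag{7}$$

Under χ² privacy, $\mathbb ED_2(Y)\le\log(1+\eta)$. Averaging (7) gives $H(U^n|Y)\ge n\Gamma_2-\log(1+\eta)$.

Under strong $(\epsilon,\delta)$-IP, average (7) only over outputs with $D_\infty(y)\le\epsilon$. Since $\mathbb E|\sum_iZ_i-n\Gamma_\infty|=O(\sqrt n)$, we get $H(U^n|Y)\ge(1-\delta)n\Gamma_\infty-O(\sqrt n)$. The case $\delta=0$ covers $\epsilon$-IP, and hence $\epsilon$-DP, which implies it. $\blacksquare$

## Appendix C: Proof of Achievability in Theorem 3

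*Maximal correlation.* Publish $X^n$ at a uniformly random position among $k-1$ independent copies. The loss is at most $\log k$. If $f(S^n)$ has mean zero and variance one, then $\mathbb E[f(S^n)|Y]$ is an average of $k$ independent centered variables, each of variance at most one. Thus $\rho_m\le k^{-1/2}$, and a constant $k$ suffices.

For the other rows we hash the typical data. The use of doubly exponential concentration to protect every private sequence follows [20].

*Type estimates.* Let $\theta_n=n^{-1/3}$, and let $\mathcal T$ be the set of $x^n$ whose type is within $\theta_n$ of $p_X$. Then $\mathbb P(X^n\in\mathcal T)\to1$. For sequences $s$ and $u$, put
$$m_s(u)=\mathbb P(U^n=u,\ X^n\in\mathcal T\mid S^n=s).$$
Split this as $m_s=\sum_qm_s^q$ according to the joint type $q$ of $(s,X^n)$. Counting sequences of each type gives
$$\sum_um_s^q(u)\le e^{-n\Delta_2(q)},\qquad m_s^q(u)\le e^{-n[H_q(U|S)+\Delta_2(q)]},$$
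and $S^n$ has type $q_S$ with probability at most $e^{-n\Delta_1(q)}$.

Let $m_s'$ keep only the types with $\Delta_2(q)\le\theta_n$. The discarded mass is $o(n^{-2})$, uniformly in $s$. There are polynomially many types, and all limit points of the contributing types lie in $\mathcal Q$. By continuity and compactness,
$$\max_{s,u}m_s(u)\le e^{-n[H(U)-\Gamma_\infty-o(1)]},\tag{8}$$
$$\sum_{s,u}p(s)m_s(u)^2\le e^{-n[H(U)-\Gamma_2-o(1)]},\tag{9}$$
$$\max_{s,u}m_s'(u)\le e^{-n[H(U)-\Gamma_*-o(1)]}.\tag{10}$$
For sequences $s$ whose type has $\Delta_1\le\theta_n$, (10) holds with $\Gamma_1$ in place of $\Gamma_*$. The remaining sequences have total probability $o(n^{-2})$.

*The basic sanitizer.* Let $\Gamma$ be the quantity in the row under consideration. If $\Gamma=H(U)$, let $Y$ be constant. Otherwise fix $0<R<H(U)-\Gamma$, set $M=\lceil e^{nR}\rceil$, and draw a uniformly random function $h:\mathcal U^n\to\{1,\dots,M\}$. Let $Y=h(U^n)$ if $X^n\in\mathcal T$, and let $Y$ be uniform otherwise. For fixed $h$,
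$$Mp(y|s)=1+\sum_um_s(u)\big(M\mathbf 1\{h(u)=y\}-1\big).\tag{11}$$

Suppose $m$ is a subprobability vector with $M\max_um(u)\le e^{-cn}$ for some $c>0$. By Bernstein's inequality, the sum in (11) formed with $m$ exceeds $n^{-2}$ in absolute value with probability at most $2\exp(-e^{cn}/(3n^4))$. This allows a union bound over all $s$ and $y$.

The entries of $\sum_sp(s)m_s$ are at most $e^{-n[H(U)-o(1)]}$. So with probability tending to one, $|Mp(y)-1|\le n^{-2}$ for all $y$. We can therefore fix $h$ with this property and with the relevant property below.

- For $\Gamma_\infty$, (8) gives $d(s,y)=1+O(n^{-2})$ for all $s,y$. Thus $\epsilon$-IP and $\epsilon$-DP hold for large $n$.
- For $\Gamma_2$, the mean over $h$ of $M\sum_{s,y}p(s)p(y|s)^2-1\ge0$ is at most $M$ times the left side of (9), which is $o(1)$. Markov's inequality gives $\chi^2(S^n;Y)=o(1)$.
- For $\Gamma_*$, the discarded part $m_s-m_s'$ lowers (11) by at most its mass. So (10) gives $d(s,y)\ge1-O(n^{-2})$ for all $s,y$.
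- For $\Gamma_1$, the same lower bound holds for all $s$ outside a set of probability $o(n^{-2})$. The TV leakage is then $O(n^{-2})$. By concavity of entropy, $I(S^n;Y)=O(n^{-2}\log M)=o(1)$. TV leakage $\eta'$ implies $(\epsilon,\eta'/(1-e^{-\epsilon}))$-IP [1, Theorem 1(a)], so $(\epsilon,o(1))$-IP also holds.

Since $Y=h(U^n)$ with probability tending to one, $H(Y|U^n)=o(n)$. Hence $H(U^n|Y)=n(H(U)-R)+o(n)$, and the loss per sample can be made arbitrarily close to $\Gamma$.

*Using the budget.* For TV privacy, $(\epsilon,\delta)$-IP and strong $(\epsilon,\delta)$-IP, publish $U^n$ with probability $\tau$ and $Y$ otherwise, together with a flag. This multiplies the loss by $1-\tau$. The TV leakage is at most $2\tau+o(1)$, and the IP failure probability is at most $\tau+o(1)$. Let $\tau$ increase to $\eta/2$ or $\delta$, respectively.

For the rows with $\Gamma_*$, we hide the flag. Draw $\hat U^n$ from $p_{U^n|Y}$. The pair $(\hat U^n,Y)$ has the same law as $(U^n,Y)$, so
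$$H(U^n|\hat U^n)\le H(U^n|Y)+H(Y|\hat U^n)=H(U^n|Y)+o(n).$$
Publish $Y'=U^n$ with probability $\tau$ and $Y'=\hat U^n$ otherwise. The loss is at most $(1-\tau)H(U^n|Y)+o(n)$.

The law of $Y'$ is $p_{U^n}$, and $d(s,y')\ge\lambda$ for all $s,y'$, where $\lambda=1-\tau-o(1)$. This gives $(0,1-\lambda)$-DP. It also bounds the strong TV, KL and χ² leakages by $2(1-\lambda)$, $\log(1/\lambda)$ and $1/\lambda-1$, respectively. Letting $1-\tau$ decrease to the factor in the corresponding row completes the proof. $\blacksquare$

## References

[1] C. X. Wang and W. P. Tay, "On the relationship between information-theoretic privacy metrics and probabilistic information privacy," arXiv:2301.08401, 2023.

[2] F. P. Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. Allerton Conf.*, 2012.

[3] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," in *Proc. IEEE ITW*, 2014.

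[4] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," arXiv:2212.12475.

[5] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[6] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy, and M. Varia, "Privacy with estimation guarantees," *IEEE Trans. Inf. Theory*, 2019.

[7] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly χ²-private data disclosure," *IEEE Trans. Inf. Forensics Security*, 2021.

[8] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded α-lift leakage constraint with χ²-utility," arXiv:2610.13685, 2026.

[9] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.

[10] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," *IEEE Trans. Inf. Theory*, 2019.

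[11] L. Yu, "Rényi resolvability, noise stability, and anti-contractivity," arXiv:2402.07660, 2024.

[12] H. Kido, Y. Yanagisawa, and T. Satoh, "An anonymous communication technique using dummies for location-based services," in *Proc. IEEE ICPS*, 2005.

[13] Y. Altuğ and A. B. Wagner, "The third-order term in the normal approximation for singular channels," in *Proc. IEEE ISIT*, 2014.

[14] C. T. Li and A. El Gamal, "Maximal correlation secrecy," *IEEE Trans. Inf. Theory*, 2018.

[15] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[16] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, 2002.

[17] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, 1994.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[19] T. van Erven and P. Harremoës, "Rényi divergence and Kullback-Leibler divergence," *IEEE Trans. Inf. Theory*, 2014.

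[20] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Arbitrarily varying wiretap channels with type constrained states," *IEEE Trans. Inf. Theory*, 2016.
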